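# Body Atoms in Transition Systems with Learning — A Tight Bound for Bounded Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conflict-driven answer set solver may work with the clausified completion of a program, or it may introduce new atoms for rule bodies. Lierler and Truszczynski described both designs by one transition system and suggested treating such systems as proof systems. We determine how much body atoms can shorten a refutation in their system. We consider shortest runs, with restarts, whose learned and backjump clauses can be checked by unit propagation. The programs have boundedly many rules per atom and bodies of bounded length; constraints are unrestricted. Suppose that such a program has size at most $S$ and is refuted in at most $S$ steps with at most $b$ body atoms. We prove that the worst-case number of steps without body atoms is
$$2^{\Theta\left(\sqrt{b\,\log S\,\log(b/\log S)}\right)}$$
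whenever $b^{\gamma}\le S\le 2^{\delta b}$, for suitable constants $\gamma,\delta>0$. We also show that the system omits an exponentially powerful use of body atoms made by CLASP. On some linear-size programs with $n$ atoms it needs $(2-\varepsilon)^n$ steps, whereas $O(n)$ steps suffice if false body atoms may witness that a set is unfounded.

## 1 Introduction

Conflict-driven answer set solvers combine reasoning about the completion of a program with the detection of unfounded sets. The completion can be turned into clauses by distributivity, which keeps the vocabulary of the program. It can also be turned into clauses with the help of fresh atoms that name rule bodies. We call these *body atoms*.

Lierler and Truszczynski (2011) brought both options into one framework. They defined a graph $\mathrm{SML(ASP)}_{F,\Pi}$ whose paths are the runs of a learning solver on a program $\Pi$ and a set $F$ of clauses. The two options correspond to $F=\mathit{Comp}(\Pi)$ and $F=\textit{ED-Comp}(\Pi)$. The second underlies their descriptions of CMODELS, CLASP and MINISAT(ID). They observed that it permits more inferences (their Remark 1), and they proposed proof complexity as a means of comparing transition systems.

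In this paper we carry out that comparison. In general $\mathit{Comp}(\Pi)$ is itself exponentially large. We therefore bound the number of rules per atom and the length of their bodies. Both clause sets then have linear size, and any advantage of body atoms comes from their use during search.

Our main result determines the worst-case advantage up to a constant factor in the exponent. It concerns shortest runs, with restarts, in which learning and backjumping are justified by unit propagation. In particular, if the program and its refutation with $b$ body atoms have size polynomial in $b$, then $2^{O(\sqrt b\log b)}$ steps suffice without body atoms, and $2^{\Omega(\sqrt b\log b)}$ steps can be necessary.

The upper bound adapts the size–width argument for resolution. Known hard formulas for that argument lead to the lower bound $2^{\Omega(\sqrt b)}$. Our main contribution is a construction showing that both logarithmic factors lost by the argument are necessary, for all sizes from polynomial to exponential.

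We then turn to unfounded sets. In the graph, a body is known to be false only when one of its literals is false. In CLASP it is enough that its body atom is false. We show that this difference can reduce the abstract solver to nearly exhaustive search, on programs that the stronger rule refutes in linearly many steps.

Proofs are given in the appendix.

## 2 Preliminaries

We recall the notions we need from Lierler and Truszczynski (2011). The symbol $\log$ denotes the binary logarithm.

**Logic Programs.** A *rule* has the form $a\leftarrow B$. Its *head* $a$ is an atom or $\bot$, and its *body* $B$ is a set of expressions $p$, $\mathit{not}\ p$ and $\mathit{not}\ \mathit{not}\ p$, where $p$ is an atom. A rule with head $\bot$ is a *constraint*. The *size* of a program is its number of atom occurrences, and $\mathit{Head}(\Pi)$ is the set of atoms that head rules of $\Pi$.

We write $s(B)$ for the set of literals obtained from $B$ by reading $\mathit{not}$ classically, and $B^{pos}$ for the set of atoms that occur in $B$ without $\mathit{not}$. The set $\Pi^{cl}$ consists of the rules of $\Pi$ read as clauses. We identify clauses with sets of literals. If $C$ is a set of literals, $\overline C$ is the set of their duals.

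A body $B$ is *external* for a set $U\subseteq \mathit{Head}(\Pi)$ if $B^{pos}\cap U=\emptyset$ and $\Pi$ contains a rule $a\leftarrow B$ with $a\in U$.

**Two Completions.** The set $\mathit{Comp}(\Pi)$ contains $\Pi^{cl}$. For every atom $a$ that is not a fact, with bodies $B_1,\dots,B_k$, it also contains all clauses
$$\neg a\vee l_1\vee\dots\vee l_k\qquad(l_i\in s(B_i)).\tag{1}$$
The set $\textit{ED-Comp}(\Pi)$ differs from $\mathit{Comp}(\Pi)$ only for atoms with $k>1$. For these, the clauses (1) are replaced by
$$\neg a\vee f_{B_1}\vee\dots\vee f_{B_k}.\tag{2}$$
If $|B|=1$, then $f_B$ is the literal in $s(B)$. Otherwise $f_B$ is a fresh *body atom*, and the clauses expressing $f_B\leftrightarrow\bigwedge s(B)$ are added.

**The Transition System.** A node of $\mathrm{SML(ASP)}_{F,\Pi}$ is either *FailState* or a pair $M\|\Gamma$. Here $M$ is a sequence of distinct literals, some of them marked by $\Delta$ as decisions, and $\Gamma$ is a set of clauses. The edges are given by six rules.

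- *Unit Propagate* appends $l$ to $M$ if $C\vee l\in F\cup\Pi^{cl}\cup\Gamma$ and $\overline C\subseteq M$.
- *Decide* appends $l^\Delta$ for an unassigned literal $l$.
- *Unfounded* appends $\neg a$ if $M$ is consistent, $a\in U\subseteq\mathit{Head}(\Pi)$, and $M$ meets $\overline{s(B)}$ for every body $B$ external for $U$.
- *Fail* leads to *FailState* if $M$ is inconsistent and contains no decision.
- *Backjump* replaces an inconsistent $M=P\,l^\Delta Q$ by $P\,l'$ if $F$ and $\Pi$ entail the clause $l'\vee\overline P$.
- *Learn* adds to $\Gamma$ a clause over the atoms of $F$ that is entailed by $F$ and $\Pi$.

The original rule *Unfounded* also admits in $U$ atoms outside $\mathit{Head}(\Pi)$ that are already false in $M$. Removing them from $U$ yields the same edges.

Entailment refers to the models of the SM(ASP) theory $[F,\Pi]$. We need only one fact about it. If $\Pi$ has no answer sets and $F$ is one of the two completions, then there are no such models, so every clause is entailed (Lierler and Truszczynski 2011, Corollary 1).

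Abstract CLASP searches the graph for $F=\textit{ED-Comp}(\Pi)$ with the priorities
$$\textit{Backjump},\textit{Fail}\gg\textit{Unit Propagate}\gg\textit{Unfounded}\gg\textit{Decide}.\tag{3}$$

**Resolution.** A *refutation* of a set $A$ of clauses is a sequence of clauses, called *lines*, that ends with the empty clause. Each line is a tautology, or it contains a member of $A$, an earlier line, or a resolvent of two earlier lines. As is well known, allowing tautologies and supersets does not shorten refutations. Substituting truth values or literals for atoms turns a refutation of $A$ into a refutation of the resulting set, with no more lines.

## 3 The Graph SML(ASP) as a Proof System

The rules *Learn* and *Backjump* accept any entailed clause. To obtain a proof system, they must be restricted. We use the standard condition of clausal proof checking (Goldberg and Novikov 2003; Alviano et al. 2019).

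A *loop clause* of $\Pi$ is a clause
$$\neg a\vee\bigvee\{l_B\mid B\text{ is external for }U\},$$
where $a\in U\subseteq\mathit{Head}(\Pi)$ and $l_B\in s(B)$ for each $B$. We write $L(\Pi)$ for the set of loop clauses. Every answer set of $\Pi$ satisfies $\mathit{Comp}(\Pi)\cup L(\Pi)$ (Lee 2005). Each *Unfounded* edge can be *labelled* by a loop clause whose literals $l_B$ are all false in $M$.

We also allow *Restart* edges $M\|\Gamma\Longrightarrow\emptyset\|\Gamma$. The priorities (3) do not constrain *Learn* and *Restart*.

**Definition 1.** Consider a path from $\emptyset\|\emptyset$ with labelled *Unfounded* edges. Label each *Learn* edge by the clause it adds, and each *Backjump* edge by $l'\vee\overline P$. The path is *certified* if, for the label $C$ of every *Learn* and *Backjump* edge, unit propagation yields a conflict from $\overline C$, $F\cup\Pi^{cl}$ and the labels of earlier edges. By $\mathit{len}(F,\Pi)$ we denote the least number of edges in a certified path to *FailState*.

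For instance, the clauses produced by the usual conflict analysis pass this test.

**Proposition 1.** *Let $\Pi$ be a program without answer sets, let $F$ be $\mathit{Comp}(\Pi)$ or $\textit{ED-Comp}(\Pi)$, and let $N$ be the number of atoms in $F$.*

*(a) If $\mathit{len}(F,\Pi)\le S$, then $F\cup L(\Pi)$ has a refutation with $O(NS)$ lines.*

*(b) If $F\cup L(\Pi)$ has a refutation with $S$ lines, then there is a certified path to FailState that has $O(NS)$ edges and obeys (3).*

Accordingly, our lower bounds hold for all priorities, and our upper bounds are attained with the priorities of CLASP.

## 4 How Much Body Atoms Can Save

**Definition 2.** A program is *$(\kappa,\ell)$-bounded* if every atom heads at most $\kappa$ rules and every rule other than a constraint has at most $\ell$ elements in its body.

Consider the $(\kappa,\ell)$-bounded programs $\Pi$ that have no answer sets, size at most $S$, at most $b$ body atoms, and $\mathit{len}(\textit{ED-Comp}(\Pi),\Pi)\le S$. Let $\mathit{gap}_{\kappa,\ell}(b,S)$ be the largest value of $\mathit{len}(\mathit{Comp}(\Pi),\Pi)$ among them.

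**Theorem 1.** *For all fixed $\kappa\ge3$ and $\ell\ge2$ there are constants $\gamma,\delta>0$ such that, whenever $b\ge 2$ and $b^\gamma\le S\le2^{\delta b}$,*
$$\log\mathit{gap}_{\kappa,\ell}(b,S)=\Theta\left(\sqrt{b\cdot\log S\cdot\log\frac b{\log S}}\right).$$

**Corollary 1.** *For fixed $\kappa\ge3$, $\ell\ge2$ and every sufficiently large constant $\gamma$, we have $\mathit{gap}_{\kappa,\ell}(b,b^\gamma)=2^{\Theta(\sqrt b\log b)}$ as $b\to\infty$.*

The upper bound rests on the following simulation, which does not require the program to be tight.

**Proposition 2.** *Let $\Pi$ be $(\kappa,\ell)$-bounded with at most $b$ body atoms, where $\kappa,b\ge1$ and $\ell\ge2$. Suppose that $\textit{ED-Comp}(\Pi)\cup L(\Pi)$ has a refutation with at most $S$ lines. For an integer $w\ge\kappa$, put $d=\lfloor(b/w)\ln S\rfloor+1$. Then $\mathit{Comp}(\Pi)\cup L(\Pi)$ has a refutation with at most*
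$$3S\,\ell^{\,w+1}\sum_{i\le d}\binom bi$$
*lines.*

We now construct programs that match this bound. Fix integers $g\ge1$ and $D\ge64$, and put
$$h=2^D,\qquad q=hD,\qquad m=gh/16.$$

**Cells and Rows.** There are $h$ *groups*. Each group consists of $2g$ *blocks*, and each block consists of $q$ propositional variables called *cells*. A *row* is a set of blocks that lie in at most two groups. We also regard a row as the set of its cells.

**Nodes and Options.** A *path node* is a triple $v=(\tau,R,i)$, where $0\le\tau\le gh$ is its *layer*, $R=\mathit{row}(v)$ is a row, and $1\le i\le m$. It is *inner* if $\tau<gh$. The *root* is $o=(0,\emptyset,1)$. For every inner node $v$ and every cell $c$ there is also a *demand node* $(v,c)$, whose row is $\mathit{row}(v)$.

Every node has a list of *options*, and every option has a set of clauses called its *consequences*.

- The options of an inner node $v$ are the path nodes $v'$ of the next layer. The consequences of $v'$ are $t_{v',1}$ and the clauses $\neg c\vee t_{(v,c),1}$ for all cells $c\in\mathit{row}(v')\setminus\mathit{row}(v)$.
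- The options of any other node are the cells $c$ of its row. The only consequence of $c$ is the unit clause $c$.

Here, for a node $v$ with $n_v$ options, $t_{v,1},\dots,t_{v,n_v+1}$ are variables called *tags*. The formula $\Phi$ consists of $t_{o,1}$ and, for every node $v$, the clauses
$$\neg t_{v,n_v+1}\qquad\text{and}\qquad\neg t_{v,j}\vee t_{v,j+1}\vee E,$$
where $1\le j\le n_v$ and $E$ is a consequence of the $j$th option of $v$.

Thus, if $t_{v,1}$ is true, the consequences of some option of $v$ hold. By induction from the last layer, $\mathit{row}(v)$ then contains a true cell. Since the row of the root is empty, $\Phi$ is unsatisfiable.

**The Program.** In $\Phi$, replace each cell $c$ by the conjunction of two new atoms $c^1,c^2$. Replace each tag by the exclusive or of $2D$ new atoms, arranged in $D$ *pairs*. A clause of $\Phi$ has at most three tags and one cell, so it now involves at most $6D+2$ atoms. For every assignment to these atoms that falsifies it, write the clause that excludes exactly this assignment. Let $\Psi$ be the set of all clauses so obtained.

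The program $\Pi_{g,D}$ contains the clauses of $\Psi$ written as constraints. For every atom $y$ of $\Psi$, it contains the following rules with a new atom $y'$:
$$y\leftarrow\mathit{not}\ y',\qquad y'\leftarrow\mathit{not}\ y.$$
For every cell $c$, it contains the following rules with a new atom $e_c$:
$$e_c\leftarrow c^1,c^2,\qquad e_c\leftarrow\mathit{not}\ c^1,\qquad e_c\leftarrow\mathit{not}\ c^2.$$
This program is tight, $(3,2)$-bounded and free of double negation. It has one body atom $f_c$ for each cell, that is, $2gh^2D$ body atoms.

**Proposition 3.** *There are absolute constants $c_0,D_0$ such that, for all $g\ge1$ and $D\ge D_0$, the program $\Pi=\Pi_{g,D}$ has no answer sets and*

*(a) both the size of $\Pi$ and $\mathit{len}(\textit{ED-Comp}(\Pi),\Pi)$ are at most $2^{c_0(g+D)}$;*

*(b) $\mathit{len}(\mathit{Comp}(\Pi),\Pi)\ge2^{\Omega(ghD)}$.*

The parameters balance two ways of avoiding body atoms. Writing "this row has a true cell" as clauses over the atoms $c^1,c^2$ costs $2^{\Theta(gq)}$ for a large row. Enumerating a true cell in each block costs $q^{\Theta(gh)}$. Both quantities are $2^{\Theta(ghD)}$.

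The second cost is the harder one to prove necessary. It cannot be obtained by fixing one potentially true cell per block in advance, because the rows would then become short. Our proof instead keeps a large family of such choices and moves within it as the refutation unfolds.

## 5 Body Atoms and the Rule *Unfounded*

The loop nogoods of CLASP are formed from body atoms (Gebser et al. 2007). The rule *Unfounded* does not inspect these atoms: $\neg f_B$ may belong to $M$ while no literal of $s(B)$ is false.

Define the rule *Unfounded Bodies* in the same way as *Unfounded*, except that an external body $B$ also counts as false when $\neg f_B\in M$. The label of such an edge may use $f_B$ in place of $l_B$.

For $k,r\ge2$, take atoms $z_1,\dots,z_r$ and $r$ disjoint *segments* of $k$ further atoms each. An *odd body* of a segment contains exactly one of $x$ and $\mathit{not}\ x$ for each atom $x$ of the segment, with an odd number of atoms occurring positively. With $z_0=z_r$, the program $P_{k,r}$ consists of the following rules:
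$$\begin{array}{ll}
x\leftarrow\mathit{not}\ \mathit{not}\ x&\text{for each segment atom }x,\\
z_i\leftarrow z_{i-1}&\text{for }1\le i\le r,\\
z_i\leftarrow B\ \text{ and }\ \bot\leftarrow B&\text{for each odd body }B\text{ of segment }i,\\
\bot\leftarrow\mathit{not}\ z_1.
\end{array}$$
It is $(2^{k-1}+1,k)$-bounded and has $n=(k+1)r$ atoms. For fixed $k$, its size is $O(n)$.

**Proposition 4.** *Fix $k\ge2$, and let $\Pi=P_{k,r}$.*

*(a) Let $F$ be any set of clauses such that every model of $\mathit{Comp}(\Pi)$ extends to a model of $F$. Every certified path to FailState in $\mathrm{SML(ASP)}_{F,\Pi}$ has at least $2^{n(k-1)/(k+1)}$ Unfounded edges.*

*(b) If $F=\textit{ED-Comp}(\Pi)$ and Unfounded is replaced by Unfounded Bodies, there is a certified path to FailState that has $O(n)$ edges and obeys (3).*

For every $\varepsilon>0$, a sufficiently large $k$ makes the bound in (a) at least $(2-\varepsilon)^n$. The bound applies to both completions, and it survives the addition of any number of explicitly defined atoms.

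**Remark 1.** The program $P_{k,r}$ is the translation $\pi$ of a total PC(ID) theory. Its definition consists of the rules for the atoms $z_i$, and its segment atoms are open. By Proposition 11 of Lierler and Truszczynski (2011), part (a) therefore applies to abstract MINISAT(ID) as well.

For instance, $P_{2,r}$ is $(3,2)$-bounded and has $b=2r$ body atoms. With *Unfounded Bodies* they reduce at least $2^{b/2}$ steps to $O(b)$. By Corollary 1, such a saving is impossible in the original graph for bounded programs of size polynomial in $b$.

## 6 Related Work and Discussion

Anger et al. (2006) and Gebser and Schaub (2006) proved that branching on bodies can be exponentially better than branching on atoms alone. Their calculi do not include learning. Järvisalo and Oikarinen (2008) studied how redundant rules shorten proofs; our rules for $e_c$ are redundant in the same spirit.

In proof complexity, naming conjunctions corresponds to passing from resolution to the systems $\mathrm{Res}(k)$, which Segerlind et al. (2004) separated exponentially. The existence of some exponential gap under learning is thus to be expected. To our knowledge, the exponent in Theorem 1 was not known.

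The branching argument behind Proposition 2 is that of Clegg et al. (1996) and Ben-Sasson and Wigderson (2001). We apply it only to positive occurrences of body atoms. Bonet and Galesi (2001) exhibited formulas with short refutations whose required width is of the order of the square root of their number of variables. Substituting exclusive ors into their formulas leads to the bound $2^{\Omega(\sqrt b)}$ mentioned in the introduction. Proposition 3 supplies the two missing factors under the square root. The factor $\log S$ comes from the many overlapping rows, and the factor $\log(b/\log S)$ comes from the positions of true cells within blocks.

Several ingredients of that proof have earlier sources. The formula $\Phi$ is a variant of the coloured polynomial local search formulas used by Thapen (2016). The restriction of exclusive ors appears in Ben-Sasson (2009), where it is credited to Alekhnovich and Razborov. Following a refutation against an adversary is the method of Pudlák (2000). Lemma 2 produces a *thick* set in the sense of Raz and McKenzie (1999), and its polynomial proof is the one used for line percolation by Balister et al. (2018). Atserias et al. (2016) also gain a logarithmic factor over width in the exponent, but by a random restriction chosen in advance.

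The counting in Proposition 4(a) follows the method of critical assignments for SMT solvers (Hadarean et al. 2015). Its purpose here is to separate the abstract rule from the inference that CLASP uses.

Our results have three limitations. They concern shortest runs, and say nothing about whether a heuristic finds them. The upper bounds in Section 4 use restarts and may learn any clause that passes the test of Definition 1. Finally, Theorem 1 is tight in terms of body atoms; the programs $\Pi_{g,D}$ have many more ordinary atoms than body atoms.

## 7 Conclusions

For bounded programs and certified paths, we determined the worst-case cost of replacing $\textit{ED-Comp}$ by $\mathit{Comp}$, up to a constant factor in the exponent. When program size and refutation length are polynomial in the number $b$ of body atoms, this cost is $2^{\Theta(\sqrt b\log b)}$. Body atoms can save $2^{\Omega(b)}$ steps when they also take part in detecting unfounded sets. A transition system intended to capture the proof complexity of CLASP should therefore include the rule *Unfounded Bodies*.

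## Appendix: Proofs

### A.1 Proof of Proposition 1

(a) Suppose that unit propagation from $\overline C$ yields a conflict. Resolving the clauses it used, in reverse order, derives $C$ in $O(N)$ lines. So the labels of all *Learn* and *Backjump* edges can be derived from $F\cup L(\Pi)$ in $O(NS)$ lines.

When *Fail* is applied, $M$ has no decisions. Each literal of $M$ follows from the preceding ones by unit propagation on a clause of $F$ or a label. Since $M$ is inconsistent, $O(N)$ further lines give the empty clause.

(b) We may assume that the refutation has no tautologies and that each line is an initial clause or a resolvent. We learn its nonempty lines in order. Members of $F$ and resolvents of learned clauses pass the test of Definition 1.

For a loop clause $C$, start with $M=\emptyset$ and follow (3), deciding only literals of $\overline C$. Stop when $M$ is inconsistent or contains a literal of $C$. The process cannot get stuck earlier: if $M$ is consistent and contains $\overline C$, then *Unfounded* applies and makes it inconsistent. So it stops after $O(N)$ edges, and $C$ now passes the test.

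If $M$ is inconsistent and has no decision, apply *Fail* and finish. If it is inconsistent and has a decision, reverse the last decision by *Backjump*. In all remaining cases, and after such a backjump, learn $C$ and restart.

Eventually $\Gamma$ contains two complementary unit clauses. Then *Unit Propagate* and *Fail* complete the path. ∎

### A.2 Proof of Proposition 2

Call a clause *thin* if at most $w$ body atoms occur in it positively, and *fat* otherwise. Since $w\ge\kappa$, all clauses of $\textit{ED-Comp}(\Pi)\cup L(\Pi)$ are thin. Put $V(j,d)=\sum_{i\le d}\binom ji$.

**Lemma 1.** *Let $A$ be a set of at most $S$ thin clauses, and let $0\le j\le b$ and $d\ge0$ be integers. Suppose that $A$ has a refutation with at most $S$ lines that mentions at most $j$ body atoms and has fewer than $e^{dw/b}$ fat lines. Then $A$ has a refutation with at most $3S\,V(j,d)-2S$ lines, all thin.*

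*Proof.* We use induction on $j$. If no line is fat, the given refutation suffices. Otherwise $j,d\ge1$, and some body atom $f$ occurs positively in at least a $w/b$ fraction of the fat lines.

Set $f$ to true. Fewer than $(1-w/b)e^{dw/b}\le e^{(d-1)w/b}$ fat lines remain. By induction, the restricted set has a thin refutation with at most $3S\,V(j-1,d-1)-2S$ lines. Adding $\neg f$ to each line gives a thin derivation of $\neg f$ from $A$.

Next, write down the members of $A$ and resolve those containing $f$ with $\neg f$. This takes at most $2S$ thin lines and yields every clause of the set obtained from $A$ by making $f$ false. By induction, that set has a thin refutation with at most $3S\,V(j-1,d)-2S$ lines. Summing and using Pascal's identity completes the proof. ∎

Apply Lemma 1 with $j=b$ to the initial clauses used in the given refutation. The choice of $d$ ensures $e^{dw/b}>S$. We obtain a thin refutation with at most $3S\,V(b,d)$ lines.

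It remains to remove the body atoms. A *selection* $\chi$ picks a literal $\chi(B)\in s(B)$ for every body atom $f_B$. Let $C^\chi$ be obtained from a clause $C$ by replacing each positive literal $f_B$ with $\chi(B)$, and each $\neg f_B$ with all literals of $\overline{s(B)}$. A thin clause has at most $\ell^w$ such *expansions*. We derive all expansions of every line, using at most $\ell$ lines for each.

Expansion preserves inclusion and takes tautologies to tautologies. The expansions of (2) are clauses (1). Those of the clauses defining $f_B$ are tautologies. All other initial clauses are unchanged and belong to $\mathit{Comp}(\Pi)\cup L(\Pi)$. A resolution on an atom of $\Pi$ is simulated by applying the same selection to both premises.

Finally, consider a resolution of $C\vee f_B$ and $C'\vee\neg f_B$, where $f_B\notin C$, and fix $\chi$. For each $l\in s(B)$, the clause $C^\chi\vee l$ is an expansion of the first premise. Resolve these at most $\ell$ clauses successively with $(C'\vee\neg f_B)^\chi$. The result is contained in $(C\vee C')^\chi$.

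Hence the number of lines grows by a factor of at most $\ell^{w+1}$. ∎

### A.3 Proof of Proposition 3

#### Part (a)

There are at most $h^22^{4g}$ rows. Consequently the numbers of nodes, options and clauses of $\Phi$ are $2^{O(g+D)}$. The same bound holds for the size of $\Pi$.

We first refute $\Phi$. For every node $v$ we derive
$$K_v=\neg t_{v,1}\vee\bigvee\mathit{row}(v),$$
where the disjunction ranges over cells. We treat demand nodes first, and then path nodes by decreasing layer. Put $O_j=\neg t_{v,j}\vee t_{v,j+1}$. It suffices to derive $O_j\vee\bigvee\mathit{row}(v)$ for each $j$, since chaining these clauses and resolving with $\neg t_{v,n_v+1}$ gives $K_v$.

If the $j$th option is a cell, the required clause contains a clause of $\Phi$. If it is a path node $v'$, resolve $O_j\vee t_{v',1}$ with $K_{v'}$. Then remove each cell $c\in\mathit{row}(v')\setminus\mathit{row}(v)$ by resolving with $O_j\vee\neg c\vee t_{(v,c),1}$ and then with $K_{(v,c)}$.

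The clause $K_o=\neg t_{o,1}$ contradicts $t_{o,1}$. This refutation has $2^{O(g+D)}$ lines, each with at most three tags.

Now replace each cell $c$ by $f_c$. Replace the tag literals of each line by the at most $2^{6D}$ clauses that exclude their falsifying assignments, as in the definition of $\Psi$. We derive the resulting clauses as follows.

- A clause coming from a member of $\Phi$ follows in $O(1)$ steps from $\Psi$ and the clauses for $f_c\leftrightarrow c^1\wedge c^2$.
- A resolution on a cell $c$ becomes a resolution on $f_c$.
- For a resolution on a tag, each required clause is derived by a complete binary tree of resolutions on the $2D$ atoms of that tag.

Thus $\textit{ED-Comp}(\Pi)$ has a refutation with $2^{O(g+D)}$ lines. In particular, $\Pi$ has no answer sets, and Proposition 1(b) gives (a).

#### Part (b)

We need two lemmas. Write $[q]=\{1,\dots,q\}$.

**Lemma 2.** *Let $q$ be even, and let $Z\subseteq[q]^H$ have fewer than $(q/2)^H$ elements. There is a nonempty set $X\subseteq[q]^H\setminus Z$ with the following property. For each $x\in X$ and each coordinate, more than $q/2$ values of that coordinate give a point of $X$ when the other coordinates of $x$ are kept fixed.*

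*Proof.* The real polynomials in $H$ variables with degree less than $q/2$ in each variable form a space of dimension $(q/2)^H$. So some nonzero polynomial $p$ in this space vanishes on $Z$. Let $X$ be the set of points of $[q]^H$ at which $p$ is nonzero. It is nonempty because all individual degrees are less than $q$.

Fixing all but one coordinate of a point of $X$ leaves a nonzero univariate polynomial. That polynomial has fewer than $q/2$ roots. ∎

**Lemma 3.** *Every refutation of $\Psi$ has at least $(4/3)^{mD}$ lines.*

*Proof.* Put $W=mD$, and suppose that some refutation has fewer than $(4/3)^W$ lines.

*Step 1: a restriction.* Make the following choices uniformly and independently. For each cell $c$, set one of $c^1,c^2$ to true, and identify the other with $c$. In each pair of each tag, choose one atom and give it a random value.

If a line contains $c^1$ or $c^2$ positively, the choice for $c$ satisfies it with probability at least $1/2$. If it mentions a pair, the choice for that pair satisfies it with probability at least $1/4$. So a line with at least $W$ such cells, or at least $W$ such pairs, remains unsatisfied with probability at most $(3/4)^W$. By the union bound, some restriction satisfies all these lines. We fix it and work with the restricted refutation.

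Each tag is now the exclusive or of $D$ remaining atoms, or its negation. A partial assignment *determines* a tag if it assigns all $D$ of them. For a non-tautological line $C$, let $\alpha_C$ be the assignment that makes the literals of $C$ false and assigns nothing else. Then

$$\alpha_C\text{ makes fewer than }W\text{ cells false and determines fewer than }m\text{ tags}.\tag{4}$$

Moreover, if $C$ contains a restricted clause of $\Psi$, then the cell values and determined tags of $\alpha_C$ falsify a clause of $\Phi$.

*Step 2: a family of choices.* Let $H=2gh=32m$ be the number of blocks. A point $x\in[q]^H$ chooses a cell $x_\beta$ in each block $\beta$.

For every line containing at least $m$ cells negatively, fix $m$ of these cells. Let $Z$ be the set of points that choose all $m$ fixed cells of some line. Each line contributes at most $q^{H-m}$ points. Since $q\ge2^D$ and $D\ge64$,
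$$q^m2^{-H}\ge2^{m(D-32)}\ge2^{W/2}>(4/3)^W.$$
Hence $|Z|<(q/2)^H$. Let $X$ be given by Lemma 2.

*Step 3: scenarios.* A *trunk* is a sequence $v_0=o,v_1,\dots,v_k$ of path nodes, with $v_i$ in layer $i$, that has the following structure. Step $i$ leads from $v_{i-1}$ to $v_i$. The steps are divided into consecutive *phases* of $g$ steps, of which the last may be incomplete. Each phase has its own group, different from those of the other phases. Each step *takes* a block of that group that has not been taken before. The row of $v_i$ consists of the blocks taken in the phase of step $i$ up to and including that step, together with all blocks taken in the preceding phase, if there is one.

A *scenario* consists of

- a trunk $v_0,\dots,v_k$;
- a point $x\in X$ and a set $T$ of blocks;
- a partial function $\sigma$ on nodes, with $\sigma(v)\in\{0,\dots,n_v\}$.

Put $Y=\{x_\beta\mid\beta\in T\}$; these are the cells regarded as true. If $\sigma(v)=j\ge1$, we say that $v$ *selects* its $j$th option. A node is *settled* if its row contains a block of $T$. A path node is *live* if it lies on the trunk, selects an option, or is selected.

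The scenario *fits* a partial assignment $\alpha$ if the following conditions hold.

1. A cell assigned by $\alpha$ is true exactly when it belongs to $Y$. If $\alpha$ determines $t_{v,j}$, then $\sigma(v)$ is defined, and the tag is true exactly when $j\le\sigma(v)$.
2. No block taken by the trunk is in $T$. The group of each phase has at most $g$ blocks in $T$.
3. If $\sigma(v_i)$ is defined for a trunk node $v_i$, then $i<k$ and $v_i$ selects $v_{i+1}$.
4. No live node has $\sigma$-value $0$. Every live node outside the trunk is settled.
5. Every selected cell is in $Y$. If $v$ selects a path node $v'$, and $c\in Y$ lies in $\mathit{row}(v')\setminus\mathit{row}(v)$, then $(v,c)$ does not have $\sigma$-value $0$.

If a scenario fits $\alpha$, then $\alpha$ falsifies no clause of $\Phi$. For $t_{o,1}$ this follows from conditions 1 and 4, and for $\neg t_{v,n_v+1}$ from condition 1. If $\alpha$ falsifies $\neg t_{v,j}\vee t_{v,j+1}$, then $\sigma(v)=j$. By conditions 1, 4 and 5, no consequence of that option is falsified.

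*Step 4: tidying a scenario.* Suppose that a scenario fits $\alpha=\alpha_C$ for a line $C$. We describe two operations that preserve this property.

*Pruning* first restricts $\sigma$ to the nodes that have a tag determined by $\alpha$. By (4), fewer than $m$ nodes remain. It then deletes from $T$ all blocks except

- the blocks of the cells made true by $\alpha$;
- the blocks of the selected cells;
- one block in the row of each live node outside the trunk.

Conditions 1–5 are preserved. The cells made true by $\alpha$ occur negatively in $C$, and $x$ chooses all of them. Since $x\notin Z$, there are fewer than $m$ such cells. Each node in the domain of $\sigma$ accounts for at most two further blocks, one for itself and one for its option. So after pruning,
$$|\mathrm{dom}\,\sigma|<m\qquad\text{and}\qquad|T|<3m.\tag{5}$$

In a pruned scenario, call a cell $c$ *excluded* if $\alpha$ makes it false or if $\sigma(v,c)=0$ for some $v$. There are fewer than $W+m\le2W$ excluded cells. Call a block *heavy* if at least $q/2$ of its cells are excluded. The number of heavy blocks is at most $4W/q=g/4$.

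*Cutting* applies to a pruned scenario and a step $i$ of its trunk such that

- $\sigma(v_{i-1})$ is undefined;
- the block $\beta$ taken at step $i$ is not heavy;
- the group of $\beta$ has fewer than $g$ blocks in $T$.

Add $\beta$ to $T$. From each later complete phase, also add one taken block that is not heavy; such a block exists because $g>g/4$. By condition 2, none of these blocks was in $T$ before. Change the coordinates of $x$ at these blocks, one at a time, so that each chooses a cell that is not excluded and $x$ stays in $X$. Lemma 2 permits this, since each of these blocks has fewer than $q/2$ excluded cells. Finally, shorten the trunk to $v_0,\dots,v_{i-1}$.

The old elements of $Y$ are unchanged and the new ones are not excluded. So conditions 1 and 5 still hold. Conditions 2 and 3 follow from the choice of $i$.

For condition 4, consider a node $v_j$, with $j\ge i$, that has left the trunk. If steps $i$ and $j$ are in the same phase, its row contains $\beta$. Otherwise its row contains all blocks taken in the phase preceding that of step $j$, and one of these has been added to $T$. In both cases $v_j$ is settled.

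We alternate pruning and cutting until we reach a pruned scenario that cannot be cut. This happens because each cut shortens the trunk. Call the result *tidy*.

Consider a complete phase of a tidy scenario. Either its group has $g$ blocks in $T$, or every step of the phase that takes a non-heavy block starts at a node in $\mathrm{dom}\,\sigma$. There are at least $g/2$ such steps. By (5), the number of complete phases is therefore less than
$$3m/g+2m/g=5h/16.\tag{6}$$
In particular $k<gh$, so all trunk nodes are inner.

*Step 5: assigning one more atom.* Let a tidy scenario fit $\alpha$, and let $y$ be an atom unassigned by $\alpha$. We show that $\alpha$ can be extended to $y$ so that some scenario fits the extension.

If $y$ is a cell, make it true exactly when it is in $Y$. If $y$ belongs to a tag that will remain undetermined, give it any value. Otherwise $y$ is the last unassigned atom of a tag $t_{v,j}$, and its value can give that tag either truth value. It is then enough to define $\sigma(v)$, if it is undefined, while preserving conditions 2–5.

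*Case 1: $v$ is a path node that is not live.* Put $\sigma(v)=0$.

*Case 2: $v$ is live and outside the trunk.* Then $v$ is settled. If it is in the last layer, let it select a cell of $Y$ in its row. Otherwise let it select a node of the next layer that has the same row and is outside $\mathrm{dom}\,\sigma$. There are $m$ nodes with that layer and row, so one is available by (5). It is settled, and its row has no new cells.

*Case 3: $v=v_i$ with $i<k$.* Let $v$ select $v_{i+1}$. By condition 2, the row of $v_{i+1}$ does not meet $Y$.

*Case 4: $v=v_k$.* We extend the trunk by one step. If the last phase is incomplete, we use its group. Otherwise, including when $k=0$, we start a phase in an unused group with at most $g$ blocks in $T$. Such a group exists: by (6) fewer than $5h/16$ groups are used, and by (5) fewer than $3h/16$ have more than $g$ blocks in $T$.

The group has $2g$ blocks. Fewer than $g$ of them are taken and at most $g$ are in $T$. Take one of the others. Choose $v_{k+1}\notin\mathrm{dom}\,\sigma$ with the required layer and row, and let $v$ select it. Its row does not meet $Y$.

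*Case 5: $v=(u,c)$ is a demand node.* If $u$ is settled, let $v$ select a cell of $Y$ in $\mathit{row}(u)$. Otherwise put $\sigma(v)=0$. To check condition 5 in the latter case, suppose that $u$ selects some $u'$. Then $u$ is live and not settled, so it lies on the trunk. By condition 3 so does $u'$, and hence $\mathit{row}(u')$ does not meet $Y$.

*Step 6: the contradiction.* Start at the last line, which is empty. Its assignment is fitted by the scenario with trunk $v_0$, empty $\sigma$ and $T$, and any $x\in X$.

Suppose that we have reached a non-tautological line $C$ and a scenario that fits $\alpha_C$. Make the scenario tidy. By Steps 1 and 3, $C$ contains no initial clause. So it contains an earlier line or a resolvent of two earlier lines.

In the first case, $\alpha_C$ falsifies that earlier line. In the second, use Step 5, if necessary, to assign the atom resolved upon; one of the two premises is then falsified. A scenario that fits an assignment also fits each of its restrictions. In either case we have therefore reached an earlier non-tautological line $C'$ and a scenario that fits $\alpha_{C'}$.

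This cannot continue indefinitely, which proves the lemma. ∎

Now take any refutation of $\mathit{Comp}(\Pi)\cup L(\Pi)$. Substitute $\neg y$ for each $y'$ and true for each $e_c$.

Let $\Pi'$ be $\Pi$ without its constraints. Every assignment to the atoms of $\Psi$ extends, by this substitution, to an answer set of $\Pi'$. Every initial clause outside $\Psi$ belongs to $\mathit{Comp}(\Pi')\cup L(\Pi')$, and so holds in all these answer sets. It therefore becomes true or tautological under the substitution.

We obtain a refutation of $\Psi$ with no more lines. By Lemma 3 and Proposition 1(a),
$$\mathit{len}(\mathit{Comp}(\Pi),\Pi)\ge(4/3)^{ghD/16}\,2^{-O(g+D)}.$$
Since $h=2^D$, this is $2^{\Omega(ghD)}$ once $D$ exceeds an absolute constant. ∎

### A.4 Proof of Theorem 1

Put $s=\log S$, $\lambda=\log(b/s)$ and $E=\sqrt{bs\lambda}$. We take $\delta$ small, so that $\lambda\ge\log(1/\delta)$ is large. Note that $s\le E$.

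*Upper bound.* Let $\Pi$ be one of the programs in the definition of $\mathit{gap}_{\kappa,\ell}(b,S)$. Both its completions have $O(S)$ atoms. By Proposition 1(a), $\textit{ED-Comp}(\Pi)\cup L(\Pi)$ has a refutation with at most $S'$ lines, where $S'=\Theta(S^2)$.

Apply Proposition 2 with $S'$ and $w=\kappa+\lceil E\rceil$. Then
$$d=\Theta(bs/E)=\Theta(E/\lambda),$$
and $d\le b$ if $\delta$ is small enough. Also $b/d=\Theta(\sqrt{\lambda2^\lambda})$. Therefore
$$\log\sum_{i\le d}\binom bi\le d\log(eb/d)=O(E).$$
The resulting refutation has $2^{O(E)}$ lines. Proposition 1(b) turns it into a certified path with $2^{O(E)}$ edges.

*Lower bound.* Put $\gamma=2c_0$ and $g=\lfloor s/(2c_0)\rfloor$. Since $s\ge\gamma\log b$, we have $g\ge1$ and $g=\Theta(s)$.

Let $D$ be the largest integer such that $2gD4^D\le b$. For small $\delta$ we have $D\ge D_0$ and $D=\Theta(\log(b/g))=\Theta(\lambda)$. Moreover, $D\le\log b\le s/(2c_0)$, so $2^{c_0(g+D)}\le S$. By Proposition 3(a), the program $\Pi_{g,D}$ is among those in the definition of $\mathit{gap}_{\kappa,\ell}(b,S)$.

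The maximality of $D$ gives $b<16gDh^2$. Hence
$$ghD>\tfrac14\sqrt{bgD}=\Omega(E),$$
and Proposition 3(b) completes the proof. Corollary 1 is the case $S=b^\gamma$. ∎

### A.5 Proof of Proposition 4

(a) Let $\mathcal I$ be the set of assignments that make all $z_i$ true and make an even number of atoms true in each segment. It has $2^{(k-1)r}=2^{n(k-1)/(k+1)}$ members. Each is a model of $\mathit{Comp}(\Pi)$, and so extends to a model of $F\cup\Pi^{cl}$.

On a certified path to *FailState*, the set $F\cup\Pi^{cl}$ together with the labels of the *Unfounded* edges is unsatisfiable. Thus each member of $\mathcal I$ falsifies one of these labels. It suffices to show that a loop clause is falsified by at most one member of $\mathcal I$.

Let $I\in\mathcal I$ falsify a loop clause $C$ formed from $a\in U$. If a segment atom $x$ belongs to $U$, then the body $\mathit{not}\ \mathit{not}\ x$ is external, so $x\in C$ and $x$ is false in $I$. Since $a$ is true in $I$, it is one of the $z_i$.

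If $z_i\in U$ and $z_{i-1}\notin U$, then $C$ contains the true atom $z_{i-1}$, which is impossible. Hence $U$ contains all the $z_i$.

It follows that $C$ meets $s(B)$ for every odd body $B$. Indeed, either $B$ is external for $U$, or $B^{pos}$ contains some $x\in U$, in which case $x\in C$.

Take any segment atom $x$. Flipping $x$ in $I$ makes an odd body $B$ true. The only literal of $s(B)$ that is false in $I$ is the one on $x$. So $C$ mentions $x$. As this holds for every segment atom, $C$ determines $I$.

(b) Unit propagation first makes all $z_i$ true. Process the odd bodies $B$ one at a time. Decide $f_B$. Propagation assigns the segment of $B$ and reaches a conflict with the constraint $\bot\leftarrow B$, after $O(2^k)$ edges. Then *Backjump* replaces the decision and its consequences by $\neg f_B$.

Between these rounds no segment atom is assigned. Since $k\ge2$, no further unit propagation is possible there. Nor is *Unfounded Bodies* applicable until the last round is over: a nonempty set $U$ would have to equal $\{z_1,\dots,z_r\}$, for which all odd bodies are external.

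After the last round, all their body atoms are false. The rule *Unfounded Bodies* appends $\neg z_1$, and *Fail* applies. The path is certified, obeys (3), and has $O(4^kr)=O(n)$ edges. ∎
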